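\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\title{On the observation of the opponent's move through unreliable sensors in zero-sum stochastic difference games:\\ The time-varying case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
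We consider infinite-horizon zero-sum linear quadratic games with time-varying coefficients, Markov switching and multiplicative noise. The stage cost is nonnegative when the maximizer is idle, and the full information Riccati equation is assumed to have a bounded, positive semidefinite and stabilizing solution with the usual sign conditions. The minimizer observes the state and the mode. It sees the current move of its opponent only through linear sensors of its own design, whose readings are lost at random. For independent losses with arbitrary probabilities, and for exchangeable losses, we give a necessary and sufficient condition for the minimizer to bound the cost with a strict margin. The condition compares singular values built from the stabilizing solution with the expected size of a random matching. When it holds, a linear strategy attains the full information value. When it fails strictly at a reachable stage, the upper value is infinite. We also solve the problem for secretly randomized sensors, and we find the least rank of a feedforward gain.
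\end{abstract}

\noindent\textbf{Keywords:} Stochastic Riccati equations - stabilizing solution - zero-sum dynamic games - information patterns - packet losses.

\section{Introduction}
This paper deals with the information that the minimizing player needs in a zero-sum linear quadratic (LQ) stochastic difference game. In discrete time it matters whether this player sees the current move of its opponent; see \cite{BB} for the deterministic theory. Aberkane and Dragan \cite{AD} studied both possibilities for time-varying systems with Markov switching and multiplicative noise. Their existence theorem rests on a set $\cA^\Sigma$ of \emph{full information} laws $u_2=Kx+Wu_1$. The \emph{state-feedback} game corresponds to the subset $\cA_0^\Sigma$ on which $W=0$. The same stabilizing solution serves in both games, yet $\cA_0^\Sigma$ may be empty while $\cA^\Sigma$ is not. This suggests a question: \emph{how much of the opponent's move has to be seen, and how reliably?}

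Restricted sensing has mostly been studied for measurements of the state or of an output. We refer to \cite{SS,MB} for worst-case control with a given sensor and packet losses, to \cite{Mi} for intermittent sampling, and to \cite{ABM} for LQ games with a sensing budget. In \cite{CWQ} a linear coder is designed together with the controller, and stabilizability is characterized by a majorization condition. The design of linear measurements against erasures is also a classical topic in signal processing \cite{GK,GKK}. To our knowledge, the exact limit of sensor design under losses is not known for the game, nor for the worst-case estimation problem behind it.

We let the minimizer design $k$ scalar linear sensors for $u_1(t)$, of which a random subset $S$ delivers its reading. Assuming a positive semidefinite stabilizing solution as in \cite{AD}, we obtain the following results.
\begin{itemize}
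\item \textbf{Optimal sensors.} Let $G$ be a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Suppose that the losses are independent, with the sensors numbered by decreasing reliability, or exchangeable. The infimum, over sensors and estimators, of the worst-case relative mean square error in estimating $G\xi$ is
\[
\max_{J\neq\emptyset}\ \frac{|J|-\E\,\nu(S,J)}{\sum_{j\in J}\sigma_j^{-2}},
\]
where $\nu(S,J)$ is the size of a largest matching that pairs indices $j\in J$ with sensors $s\in S$, $s\ge j$ (Theorem \ref{T:static}). Without losses this is the classical value $\sigma_{k+1}^2$.

\item \textbf{Existence.} The stabilizing solution defines a matrix $G(t,i)$ for each time and mode. For the same loss laws, the cost can be bounded with a strict margin if and only if the above quantity stays uniformly below one. No new Riccati equation appears, the value is the full information value, and nonlinear processing of the readings gives no advantage (Theorem \ref{T:main}). Without losses we obtain the least rank of $W$ in $\cA^\Sigma$ (Corollary \ref{C:rank}).

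\item \textbf{Secrecy.} If the sensors may be drawn secretly, or chosen adaptively, the criterion holds for every loss law with only the sets $J=\{1,\dots,p\}$. For a fixed number of readings, the resulting expression is the one found by Novak \cite{No} for linear randomized approximation.
\end{itemize}

The lower bounds use the standard device of averaging over a Gaussian input. The sensors are built by a scaling argument of a known kind, which turns inequalities for subspaces into inequalities for sums of projections \cite{Kl,BCCT,Fr}. The main new step is Lemma A.1, which reduces these subspace inequalities to the explicit list above. It uses the shifting operation of \cite{EKR}, realized by a degeneration as in \cite{Va,Kn}.

Section 2 describes the game. The one-stage problem is solved in Section 3 and the existence conditions are proved in Section 4. Section 5 contains special cases and examples. Two algebraic lemmas are proved in the appendices.

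\medskip
\noindent\textbf{Notations.} We write $[k]=\{1,\dots,k\}$, $\mathfrak N=[N]$ and $a_+=\max(a,0)$. The matrix $C_S$ consists of the rows of $C$ indexed by $S$. The pseudoinverse of $C$ is $C^\dagger$, and $\mathsf P(C)=C^\dagger C$ is the orthogonal projection onto its row space. Singular values are listed in decreasing order and continued by zeros. For a set $T$, $T+s$ means $T\cup\{s\}$. The letter $c$ denotes positive constants independent of time, mode, initial data and inputs.

\section{Problem setting}
\subsection{Model description}
Consider the system and the criterion
\begin{align}
x(t+1)&=A_0(t,\theta_t)x(t)+B_0(t,\theta_t)u(t)+\sum_{l=1}^r w_l(t)\big[A_l(t,\theta_t)x(t)+B_l(t,\theta_t)u(t)\big],\label{sys}\\
\cJ&=\E\sum_{t=t_0}^\infty q_{t,\theta_t}(z(t)),\qquad q_{t,i}(z)=z^TQ(t,i)z,\qquad z=(x,u),\quad u=(u_1,u_2).\label{cost}
\end{align}
Here $x\in\R^n$, and $\theta_t$ is a Markov chain on $\mathfrak N$ with transition probabilities $p_t(i,j)$. Player 1 chooses $u_1\in\R^{m_1}$ and maximizes, while player 2 chooses $u_2\in\R^{m_2}$ and minimizes. A play starts from $x(t_0)=x_0$, $\theta_{t_0}=i_0$, and expectations are conditional on these data. We put $\|y\|_\tau^2=\E\sum_{t=t_0}^\tau|y(t)|^2$ and $\|y\|=\|y\|_\infty$, and we write $y\in\ell^2$ if $\|y\|<\infty$. The coefficients are collectively denoted by $\Sigma$. We assume:
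\begin{itemize}
\item[\textbf{H1)}] The sequences $A_l(t,i)$, $B_l(t,i)$ and $Q(t,i)=Q^T(t,i)$, $t\ge0$, are bounded.
\item[\textbf{H2)}] The vectors $w(t)$ are independent, centered, have identity covariance, and are independent of the chain.
\item[\textbf{H3)}] $q_{t,i}(x,0,u_2)\ge0$ for all $t,i,x,u_2$.
\end{itemize}

\subsection{The stabilizing solution}
For an $N$-tuple $\mathbb X$ of symmetric matrices define the quadratic form
\[
\Pi_{t,i}[\mathbb X](z)=\sum_{l=0}^r\sum_{j=1}^Np_t(i,j)\big(A_l(t,i)x+B_l(t,i)u\big)^TX(j)\big(A_l(t,i)x+B_l(t,i)u\big).
\]
Let $\left(\begin{smallmatrix}\mathcal M&\mathcal L\\ \mathcal L^T&\cR\end{smallmatrix}\right)$ be the matrix of $q_{t,i}+\Pi_{t,i}[\mathbb X(t+1)]$ in the variables $(x,u)$. The generalized discrete-time Riccati equation and its feedback gain are
\begin{equation}\label{ric}
X(t,i)=\mathcal M-\mathcal L\cR^{-1}\mathcal L^T,\qquad F(t,i)=\begin{pmatrix}F_1(t,i)\\F_2(t,i)\end{pmatrix}=-\cR^{-1}\mathcal L^T .
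\end{equation}
A linear closed loop is called \emph{stable} if $\E|x(t)|^2\le c\,\alpha^{t-t_0}|x_0|^2$ for some $\alpha\in(0,1)$ and all $(t_0,i_0,x_0)$. This is the property ESMS-CI of \cite{AD}. A solution of \eqref{ric} is \emph{stabilizing} if $\cR^{-1}$ is bounded and $u=Fx$ makes \eqref{sys} stable. We partition $\cR$ according to $(u_1,u_2)$ and assume:
\begin{itemize}
\item[\textbf{H4)}] Equation \eqref{ric} has a bounded and stabilizing solution $\mathbb X_s\ge0$ such that, for some $\delta>0$ and all $(t,i)$,
\[
\cR_{22}\ge\delta I,\qquad \cR^\sharp:=\cR_{11}-\cR_{12}\cR_{22}^{-1}\cR_{12}^T\le-\delta I .
\]
\end{itemize}

\begin{rem}\label{R:AD}
The set $\cA^\Sigma$ consists of the bounded sequences $(K,W)$ for which the substitution $u_2=Kx+Wu_1$ has two properties. First, the loop with $u_1=0$ is stable. Second, the equation of type \eqref{ric} of the resulting one-player problem has a bounded and stabilizing solution whose matrix $\cR$ is uniformly negative definite.

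The standing assumptions of \cite{AD} imply H1)--H3). Under those assumptions, the main theorem of \cite[Section 4]{AD} gives H4) if $\cA^\Sigma\ne\emptyset$, an auxiliary system is stochastically detectable, and the mode probabilities are bounded away from zero for some initial distribution. By \cite[Section 3]{AD}, a bounded and stabilizing solution is unique, and it is periodic when $\Sigma$ is periodic.
\end{rem}

From now on $\cR$ and $F$ are computed from $\mathbb X_s$. As in \cite{AD}, let $V_{11}=(-\cR^\sharp)^{1/2}$, $V_{22}=\cR_{22}^{1/2}$ and $V_{21}=V_{22}^{-1}\cR_{12}^T$. We introduce
\begin{equation}\label{defG}
G(t,i)=V_{21}V_{11}^{-1},\qquad \xi=V_{11}(u_1-F_1x),\qquad \eta=-V_{22}(u_2-F_2x).
\end{equation}
The sequences $G$, $F$, $V_{11}^{\pm1}$ and $V_{22}^{\pm1}$ are bounded. Completing the square gives
\begin{equation}\label{square}
q_{t,i}(z)+\Pi_{t,i}[\mathbb X_s(t+1)](z)-x^TX_s(t,i)x=(u-Fx)^T\cR(u-Fx)=|G\xi-\eta|^2-|\xi|^2 .
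\end{equation}

\subsection{The information patterns}
Player 2 has $k$ sensors. At time $t$, only those in a random set $S_t\subset[k]$ deliver a reading. Player 2 may also randomize by means of a variable $\omega_t$. Let $\cH_t$ be the $\sigma$-algebra generated by $\theta_t$ and by $\theta_\tau,w(\tau),S_\tau,\omega_\tau$ for $t_0\le\tau<t$.
\begin{itemize}
\item[\textbf{H5)}] Given $\cH_t$, the variables $S_t$, $\omega_t$, $w(t)$ and $\theta_{t+1}$ are independent. Their conditional laws are, respectively, a given law $\mu_{t,\theta_t}$, the uniform law on $[0,1]$, the law of $w(t)$, and $p_t(\theta_t,\cdot)$.
\end{itemize}
Player 1 uses inputs $u_1\in\ell^2$ with $u_1(t)$ measurable with respect to $\cH_t$. Thus it knows the whole past, but not $S_t$ or $\omega_t$. Player 2 computes $u_2(t)$ as a Borel function of the past, of $x(t),\theta_t,S_t,\omega_t$, and of its readings. We consider two kinds of readings.
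\begin{itemize}
\item \textbf{Public sensors.} Player 2 fixes matrices $C(t,i)\in\R^{k\times m_1}$ and reads $C(t,\theta_t)_{S_t}u_1(t)$.
\item \textbf{Secret sensors.} Player 2 reads $|S_t|$ linear functionals of $u_1(t)$, one after the other. Each may be chosen as a Borel function of everything it knows, including $\omega_t$, $S_t$ and the preceding readings.
\end{itemize}
The choice of the sensors is part of the strategy.

\begin{definition}
A strategy of player 2 is \emph{admissible} if $z\in\ell^2$ for all initial data and all $u_1\in\ell^2$. It is \emph{safe} if, in addition, there are $c,\varepsilon>0$ such that
\begin{equation}\label{safe}
\cJ\le c|x_0|^2-\varepsilon\|u_1\|^2\qquad\text{for all }(t_0,i_0,x_0)\text{ and all }u_1\in\ell^2 .
\end{equation}
\end{definition}
If $q$ is the squared norm of an output minus a multiple of $|u_1|^2$, then \eqref{safe} is the usual requirement of strict disturbance attenuation.

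\begin{definition}
A law $\mu$ on the subsets of $[k]$ is \emph{ordered} if $\mu(T+s)\ge\mu(T+s')$ whenever $s<s'$ and $s,s'\notin T$. It is \emph{exchangeable} if $\mu(S)$ depends only on $|S|$.
\end{definition}
Exchangeable laws are ordered. So is the law of independent losses with probabilities $\beta_1\le\dots\le\beta_k$, since $(1-\beta_s)\beta_{s'}\ge\beta_s(1-\beta_{s'})$ for $s<s'$. The sensors may be renumbered separately at each $(t,i)$, so all independent losses are covered.

\section{Optimal sensors for one stage}
\subsection{Preliminary remarks}
In this section $G\in\R^{m_2\times m_1}$ is a fixed matrix with singular values $\sigma_j$, and $S\subset[k]$ has law $\mu$. For a finite set $J$ of positive integers, let $\nu(S,J)$ be the largest $p$ for which there are
\[
j_1<\dots<j_p\ \text{in }J,\qquad s_1<\dots<s_p\ \text{in }S,\qquad\text{with } j_a\le s_a\ \text{for all }a .
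\]
This is the size of a largest matching in the bipartite graph that joins $j\in J$ to $s\in S$ when $j\le s$. Define
\begin{equation}\label{rho}
\rho(G,\mu)=\max_{\emptyset\ne J\subset[m_1]}\frac{|J|-\E\,\nu(S,J)}{\sum_{j\in J}\sigma_j^{-2}},\qquad
\rho^*(G,\mu)=\max_{1\le p\le m_1}\frac{\E(p-|S|)_+}{\sum_{j\le p}\sigma_j^{-2}} .
\end{equation}
A quotient is taken to be zero if one of its $\sigma_j$ vanishes. Both functions are continuous in $(G,\mu)$. Since $\nu(S,[p])=\min(|S|,p)$, we have $\rho^*\le\rho$.

Let $d=\rank G$. We write $G=O_2\Lambda O_1^T$, where $\Lambda=\diag(\sigma_1,\dots,\sigma_d)$ and $O_1,O_2$ have orthonormal columns. Let $E_j$ be the span of the first $j$ coordinate vectors $e_1,\dots,e_j$ of $\R^d$ or $\C^d$. The \emph{jump set} of a subspace $U$ is
\[
J(U)=\{j\in[d]:\ U\cap E_j\ne U\cap E_{j-1}\},\qquad |J(U)|=\dim U .
\]
For $J=\{j_1<\dots<j_p\}\subset[d]$, the Schubert variety $\Omega_J$ is the set of $p$-dimensional subspaces $U$ with $\dim(U\cap E_{j_a})\ge a$ for all $a$. It is compact, and $U\in\Omega_{J(U)}$. We shall use repeatedly that $\dim HU$ is lower semicontinuous in the matrix $H$ and the subspace $U$.

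\subsection{The minimax error}
\begin{thm}\label{T:static}
If $\mu$ is ordered, then
\[
\inf_{C,\psi}\ \sup_{\xi\ne0}\ \frac{\E|G\xi-\psi(S,C_S\xi)|^2}{|\xi|^2}=\rho(G,\mu),
\]
where $C$ ranges over $\R^{k\times m_1}$ and $\psi$ over all Borel maps. The infimum is unchanged if $\psi$ is restricted to the linear maps $\psi(S,y)=D^Sy$.
\end{thm}

We first establish the lower bound in the form needed for the game.

\begin{lem}\label{L:lower}
Let $G\ne0$ and let $\mu$ be arbitrary. Below, $\omega$ denotes any auxiliary random data, and $\xi$ is independent of $(S,\omega)$.
\begin{itemize}
\item[i)] For each $C$ there is a nonzero centered Gaussian vector $\xi$ such that $\E|G\xi-\eta|^2\ge\rho(G,\mu)\E|\xi|^2$ whenever $\eta$ is a function of $(S,\omega,C_S\xi)$.
\item[ii)] There is a nonzero centered Gaussian vector $\xi$ such that $\E|G\xi-\eta|^2\ge\rho^*(G,\mu)\E|\xi|^2$ whenever $\eta$ is a function of $(S,\omega)$ and of $|S|$ linear readings of $\xi$, each chosen from $(S,\omega)$ and the preceding readings.
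\end{itemize}
Both statements remain true for every positive multiple of $\xi$.
\end{lem}

\begin{proof}
i) Let $J\subset[d]$ attain the maximum defining $\rho$, and put $H=CO_1\Lambda^{-1}$. We claim that there is a real subspace $U\in\Omega_J$ with
\begin{equation}\label{blind}
\dim H_SU\le\nu(S,J)\qquad\text{for all }S\subset[k].
\end{equation}
Suppose first that the leading principal minors of $H$ are nonzero. For each $j\in J$ we can then find $f_j\in e_j+E_{j-1}$ annihilated by all rows $h_s$ of $H$ with $s<j$. The span $U$ of these vectors lies in $\Omega_J$. The matrix $(h_sf_j)_{s\in S,j\in J}$ vanishes where $s<j$, so each of its nonzero minors yields a matching of the same size. This proves \eqref{blind}. The case of a general $H$ follows by approximation, compactness of $\Omega_J$ and semicontinuity.

Let $\zeta$ be a standard Gaussian vector in $U$, and put $\xi=O_1\Lambda^{-1}\zeta$. Then $G\xi=O_2\zeta$ and $C\xi=H\zeta$. Given $(S,\omega,H_S\zeta)$, the covariance of $\zeta$ is the orthogonal projection onto $U\cap\ker H_S$. Hence
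\[
\E|G\xi-\eta|^2\ge|J|-\E\dim H_SU\ge|J|-\E\,\nu(S,J).
\]
The subspace $U$ has an orthonormal basis whose $a$-th vector lies in $E_{j_a}$. Since $\sigma_j^{-2}$ is nondecreasing, $\E|\xi|^2\le\sum_{j\in J}\sigma_j^{-2}$. This proves i).

ii) Let $p\le d$ attain the maximum defining $\rho^*$, and use the same construction with $U=E_p$. Then $\E|\xi|^2=\sum_{j\le p}\sigma_j^{-2}$. Condition on $(S,\omega)$. By induction on $a$, the conditional law of $\zeta$ after $a$ readings is Gaussian, and its covariance is an orthogonal projection of rank at least $p-a$. Therefore $\E|G\xi-\eta|^2\ge\E(p-|S|)_+$.

The last assertion follows by rescaling $\eta$ and the readings.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:static}]
We may assume $G\ne0$. Averaging over the vector of Lemma \ref{L:lower} i) gives the inequality $\ge$.

For the converse let $\gamma>\rho(G,\mu)$. Lemma A.1 provides $H\in\R^{k\times d}$ with $\E\dim H_SU\ge\E\,\nu(S,J(U))$ for all subspaces $U\subset\R^d$. By \eqref{rho},
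\begin{equation}\label{dimcond}
\E\dim H_SU+\gamma\sum_{j\in J(U)}\sigma_j^{-2}>\dim U\qquad\text{for all }U\ne0 .
\end{equation}
For $j\in[d]$ let $T_j\zeta=(\zeta_j,\dots,\zeta_d)$ and $b_j=\gamma(\sigma_j^{-2}-\sigma_{j-1}^{-2})\ge0$, where $\sigma_0^{-2}:=0$. The dimension of $T_jU$ is the number of elements of $J(U)$ that are at least $j$. Hence the second term in \eqref{dimcond} equals $\sum_jb_j\dim T_jU$.

We may therefore apply Lemma B.1 to the matrices $H_S$ and $T_j$, with the weights $\mu(S)$ and $b_j$. It gives an invertible upper triangular matrix $g$ such that
\[
\E\,\mathsf P(H_Sg)+\sum_jb_j\mathsf P(T_jg)>I .
\]
Since $g$ is upper triangular, $\mathsf P(T_jg)=\mathsf P(T_j)$. The second sum is thus $\gamma\Lambda^{-2}$, and $I-\E\,\mathsf P(H_Sg)<\gamma\Lambda^{-2}$. Define
\begin{equation}\label{design}
C=Hg\Lambda O_1^T,\qquad D^S=O_2(H_Sg)^\dagger .
\end{equation}
For $\zeta=\Lambda O_1^T\xi$ we have $G\xi-D^SC_S\xi=O_2(I-\mathsf P(H_Sg))\zeta$. Consequently
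\[
\E|G\xi-D^SC_S\xi|^2=\zeta^T\big(I-\E\,\mathsf P(H_Sg)\big)\zeta\le\gamma|\Lambda^{-1}\zeta|^2\le\gamma|\xi|^2 .\qedhere
\]
\end{proof}

\begin{prop}\label{P:exch}
If $\mu$ is exchangeable, then $\rho(G,\mu)=\max\{\sigma_{k+1}^2,\ \rho^*(G,\mu)\}$.
\end{prop}

\begin{proof}
The inequality $\ge$ follows from $\rho\ge\rho^*$ and, when $k<d$, from the choice $J=\{k+1\}$. An index $j>k$ is never matched, and $1\le\sigma_{k+1}^2\sigma_j^{-2}$ for $k<j\le d$. It therefore remains to show that
\begin{equation}\label{exch}
\sum_{j\in J}(1-\rho^*\sigma_j^{-2})\le\E\,\nu(S,J)\qquad\text{for }J\subset[\min(k,d)].
\end{equation}
Put $\pi_j=(1-\rho^*\sigma_j^{-2})_+$ for $j\le\min(k,d)$, and $\pi_j=0$ otherwise. This sequence is nonincreasing. The definition of $\rho^*$ gives $\sum_{j\le p}\pi_j\le\E\min(|S|,p)$ for all $p$.

Let $h(a)$ be the average of $\nu(T,J)$ over the sets $T\subset[k]$ of size $a$. The function $\nu(\cdot,J)$ is the rank function of a transversal matroid, so it is monotone and submodular. Adding the elements of $[k]$ in random order shows that $h$ is nondecreasing and concave, with $h(0)=0$. Hence $h(a)=\sum_{p=1}^k\alpha_p\min(a,p)$ with $\alpha_p\ge0$. Moreover $h(a)\ge|J\cap[a]|$, because the $j$-th smallest element of $T$ is at least $j$. Summation by parts now gives
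\[
\sum_{j\in J}\pi_j\le\sum_{a=1}^k(\pi_a-\pi_{a+1})h(a)=\sum_{p=1}^k\alpha_p\sum_{j\le p}\pi_j\le\E\,h(|S|)=\E\,\nu(S,J),
\]
which implies \eqref{exch}.
\end{proof}

\section{Existence conditions}
\subsection{Preliminary remarks}
By a trajectory we mean a solution $z$ of \eqref{sys} such that each $u(t)$ is square integrable and measurable with respect to $(\cH_t,S_t,\omega_t)$. By H2) and H5), every trajectory satisfies
\begin{equation}\label{cond}
\E\big[x^T(t+1)X(\theta_{t+1})x(t+1)\big]=\E\,\Pi_{t,\theta_t}[\mathbb X](z(t)).
\end{equation}
The \emph{nominal continuation from time $t_1$} is the trajectory $\tilde z$ with $\tilde x(t_1)=x(t_1)$ and $\tilde u=F\tilde x$ for $t\ge t_1$. It lies in $\ell^2$, and $\tilde u_1(t)$ is $\cH_t$-measurable. Part ii) of the next lemma is an argument of \cite[Section 5.2]{AD}, repeated here for our larger filtration.

\begin{lem}\label{L:dyn}
Assume H1)--H5).
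\begin{itemize}
\item[i)] Every trajectory satisfies $\|z\|_\tau^2\le c\,(|x_0|^2+\|u-Fx\|_\tau^2)$ for all $\tau\ge t_0$.
\item[ii)] Let $z\in\ell^2$ be a trajectory whose component $u_1$ agrees, for $t\ge t_1$, with that of the nominal continuation from $t_1$. Then
\[
\E\sum_{t\ge t_1}q_{t,\theta_t}(z(t))\ge\E\big[x^T(t_1)X_s(t_1,\theta_{t_1})x(t_1)\big].
\]
\end{itemize}
\end{lem}

\begin{proof}
i) Let $x^TY(t,i)x$ be the total state energy of the loop $u=Fx$ started from $(t,i,x)$. Then $Y\ge0$ is bounded and $\Pi_{t,i}[\mathbb Y(t+1)](x,Fx)=x^TY(t,i)x-|x|^2$. Hence
\[
\Pi_{t,i}[\mathbb Y(t+1)](x,u)\le x^TY(t,i)x-\tfrac12|x|^2+c|u-Fx|^2 .
\]
Summing by means of \eqref{cond} bounds $\|x\|_\tau$, and therefore $\|z\|_\tau$.

ii) By \eqref{square} and \eqref{cond}, the left side minus the right side equals $\E\sum_{t\ge t_1}(u-Fx)^T\cR(u-Fx)$. The trajectory $z-\tilde z$ has the same deviation $u-Fx$ and starts from zero. So this sum also equals $\E\sum_{t\ge t_1}q_{t,\theta_t}(z(t)-\tilde z(t))$, which is nonnegative by H3).
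\end{proof}

\subsection{Main results}
\begin{thm}\label{T:main}
Assume that H1)--H5) hold and that we are in one of the following cases:
\begin{itemize}
\item[a)] the sensors are public, each $\mu_{t,i}$ is ordered, and $\rho_{t,i}:=\rho(G(t,i),\mu_{t,i})$;
\item[b)] the sensors are secret, the laws $\mu_{t,i}$ are arbitrary, and $\rho_{t,i}:=\rho^*(G(t,i),\mu_{t,i})$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[i)] Player 2 has a safe strategy if and only if $\sup_{t,i}\rho_{t,i}<1$.
\item[ii)] If $\sup_{t,i}\rho_{t,i}<1$, there is a safe strategy of the form
\begin{equation}\label{law}
u_2=F_2x-V_{22}^{-1}D^{S_t}C_{S_t}V_{11}(u_1-F_1x),
\end{equation}
whose sensor matrix is $CV_{11}$. The matrices $C$ and $D^S$ take finitely many values. They depend only on $(t,\theta_t)$ in case a), and only on $(t,\theta_t,\omega_t)$ in case b). This strategy and the input $\tilde u_1$ of the nominal continuation from $t_0$ form a saddle point among admissible strategies, with value $x_0^TX_s(t_0,i_0)x_0$.
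\item[iii)] If $\rho_{t,i}>1$ for some $(t,i)$, then $\sup_{u_1}\cJ=+\infty$ for every admissible strategy and all initial data from which $\theta_t=i$ is reached with positive probability.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: construction of the sensors.} Let $\sup\rho_{t,i}<\gamma<1$. Consider case a). The closure of the set of pairs $(G(t,i),\mu_{t,i})$ is compact, and at each of its points $\mu$ is ordered and $\rho(G,\mu)<\gamma$. At such a point Theorem \ref{T:static} gives $C$ and $D^S$, $S\subset[k]$, with
\[
\sum_S\mu(S)(G-D^SC_S)^T(G-D^SC_S)<\gamma I .
\]
The same matrices serve in a neighbourhood of the point, so finitely many of them serve for all $(t,i)$. The law \eqref{law} means $\eta=D^{S_t}C_{S_t}\xi$. Since $\xi(t)$ is $\cH_t$-measurable, we get
\begin{equation}\label{contract}
\E\big[\,|G\xi(t)-\eta(t)|^2\ \big|\ \cH_t\big]\le\gamma|\xi(t)|^2 .
\end{equation}

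In case b) let $k'=\max(k,m_1)$, and use $\omega_t$ to draw a uniformly distributed injection $\iota:[k]\to[k']$. The set $\iota(S_t)$ has the same size as $S_t$, and its conditional law $\mu'$ is exchangeable on $[k']$. Since $\sigma_{k'+1}=0$, Proposition \ref{P:exch} gives $\rho(G,\mu')=\rho^*(G,\mu)$. Design $k'$ rows for the laws $\mu'$ as in case a), and let sensor $s$ use row $\iota(s)$. Then \eqref{contract} holds again.

\emph{Step 2: proof of ii).} Sum \eqref{square} over $t_0\le t\le\tau$, and use \eqref{cond}, \eqref{contract} and $\mathbb X_s\ge0$. This gives
\begin{equation}\label{diss}
\E\sum_{t=t_0}^\tau q_{t,\theta_t}(z(t))\le x_0^TX_s(t_0,i_0)x_0-(1-\gamma)\|\xi\|_\tau^2 .
\end{equation}
Under \eqref{law} we have $|u-Fx|\le c|\xi|$. By Lemma \ref{L:dyn} i),
\begin{equation}\label{energy}
\|z\|_\tau^2\le c\,(|x_0|^2+\|\xi\|_\tau^2).
\end{equation}
By H1) and H3), $q_{t,i}(z)\ge-c|z||u_1|$. Hence \eqref{diss} and \eqref{energy} give $\|z\|_\tau^2\le c(|x_0|^2+\|z\|_\tau\|u_1\|)$ for all $\tau$, and so
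\begin{equation}\label{adm}
\|z\|^2\le c\,(|x_0|^2+\|u_1\|^2).
\end{equation}
The strategy is therefore admissible. Let $\tau\to\infty$ in \eqref{diss}, and use \eqref{energy} to bound $\|u_1\|$. We obtain \eqref{safe}, and also $\cJ\le x_0^TX_s(t_0,i_0)x_0$ for every $u_1$. By Lemma \ref{L:dyn} ii), the input $\tilde u_1$ gives the opposite inequality against every admissible strategy. This proves ii) and the sufficiency in i).

\emph{Step 3: a one-stage deviation.} Fix an admissible strategy, a pair $(t,i)$ reached with probability $\varpi>0$, and a vector $\xi\in\R^{m_1}$. Let player 1 use $u_1=0$ before time $t$, then
\[
u_1(t)=F_1x(t)+\mathbf 1_{\{\theta_t=i\}}V_{11}^{-1}\xi ,
\]
and afterwards the input of the nominal continuation from $t+1$. Admissibility, applied to the truncations of this input, shows that $x(t)$ and $x(t+1)$ are square integrable. So the input lies in $\ell^2$. The cost before time $t$ is nonnegative by H3). Lemma \ref{L:dyn} ii), \eqref{square}, \eqref{cond} and $\mathbb X_s\ge0$ yield
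\begin{equation}\label{dev}
\cJ\ge\varpi\,\Delta(\xi),\qquad \Delta(\xi):=\E\big[\,|G(t,i)\xi-\eta(t)|^2\ \big|\ \theta_t=i\big]-|\xi|^2 .
\end{equation}
The past does not depend on $\xi$. Up to known terms, the readings at time $t$ are linear readings of $\xi$, taken in case a) with a fixed matrix. If $G(t,i)\neq0$, Lemma \ref{L:lower} therefore applies, with the past and $\omega_t$ as auxiliary data. It gives a nonzero Gaussian vector $\bar\xi$ such that
\begin{equation}\label{avg}
\E\,\Delta(a\bar\xi)\ge(\rho_{t,i}-1)\,a^2\,\E|\bar\xi|^2\qquad\text{for all }a>0 .
\end{equation}
If $\rho_{t,i}>1$, then $\Delta$ is unbounded above, and iii) follows from \eqref{dev}.

Finally suppose that the strategy is safe, and start the play from $(t,i,0)$. By \eqref{safe} and \eqref{dev},
\[
\Delta(\xi)\le-\varepsilon|V_{11}^{-1}\xi|^2\le-\varepsilon'|\xi|^2
\]
for all $\xi$, where $\varepsilon'\in(0,1)$ is independent of $(t,i)$. Now \eqref{avg} gives $\rho_{t,i}\le1-\varepsilon'$. This bound is trivial if $G(t,i)=0$. The necessity in i) follows.
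\end{proof}

\begin{rem}
The matrices of Step 1 can be chosen as functions of the pair $(G,\mu)$. If $\Sigma$ and the laws $\mu_{t,i}$ have a common period, the strategy \eqref{law} can thus be chosen with that period, by Remark \ref{R:AD}.
\end{rem}

\begin{rem}
When $\sup\rho_{t,i}=1$ there is no safe strategy, but the theorem does not say whether the upper value is finite. For public sensors and laws that are not ordered, the proof gives only iii) and the necessity in i).
\end{rem}

\section{Special cases and examples}
\subsection{The case of reliable sensors}
\begin{cor}\label{C:rank}
Assume H1)--H4), and let integers $0\le k(t,i)\le m_1$ be given. The set $\cA^\Sigma$ contains a pair with $\rank W(t,i)\le k(t,i)$ for all $(t,i)$ if and only if
\[
\sup_{t,i}\ \sigma_{k(t,i)+1}(G(t,i))<1 .
\]
If $\Sigma$ is periodic, the least rank of $W(t,i)$ is the number of nonnegative eigenvalues of $\cR_{11}(t,i)$, and one pair attains it for all $(t,i)$.
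\end{cor}

\begin{proof}
Take $S_t=[k(t,\theta_t)]$. This law is ordered and $\nu(S,J)=|J\cap S|$, so $\rho_{t,i}=\sigma^2_{k(t,i)+1}(G(t,i))$.

Let $(K,W)\in\cA^\Sigma$. The corresponding strategy is admissible, since its loop is stable, and it needs $\rank W$ readings. Let $\hat F$ be the gain of its one-player Riccati equation. Completing the square gives $\cJ\le c|x_0|^2-\varepsilon\|u_1-\hat Fx\|^2$. The argument of Lemma \ref{L:dyn} i), applied to $\hat F$, then gives \eqref{safe}. So the condition is necessary by Theorem \ref{T:main}.

Conversely, under this condition \eqref{law} has the form $u_2=Kx+Wu_1$, with bounded gains and the required ranks. By \eqref{square} and \eqref{contract}, the form $q+\Pi[\mathbb X_s(t+1)]$ becomes uniformly concave in $u_1$, with maximum $x^TX_sx$ attained at $u=Fx$. Thus $\mathbb X_s$ itself is the bounded and stabilizing solution of the one-player equation. For $u_1=0$, \eqref{adm} shows that the total state energy is a bounded quadratic form $x^TYx\ge|x|^2$. Its expectation decreases by $\E|x|^2$ at each step, so the loop is stable. Hence $(K,W)\in\cA^\Sigma$.

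The last assertion follows from $\cR_{11}=V_{11}(G^TG-I)V_{11}$, since $G$ takes finitely many values in the periodic case.
\end{proof}

The choice $k\equiv0$ describes $\cA_0^\Sigma$. The next result shows that under secrecy a singular value $\sigma_j>1$ costs only the fraction $1-\sigma_j^{-2}$ of a reading.

\begin{cor}
Assume H1)--H5). Let the sensors be secret, and let player 2 choose the number of sensors and the laws $\mu_{t,i}$, subject to a mean number of readings at most $\bar k$ at each $(t,i)$. Put
\[
k^*=\sup_{t,i}\ \sum_j\big(1-\sigma_j^{-2}(G(t,i))\big)_+ .
\]
A safe strategy exists if $\bar k>k^*$, and none exists if $\bar k<k^*$.
\end{cor}

\begin{proof}
We have $\E(p-|S|)_+\ge(p-\bar k)_+$. Equality holds for all integers $p$ when $|S|\in\{\lfloor\bar k\rfloor,\lceil\bar k\rceil\}$ has mean $\bar k$. For this law and $\gamma\in(0,1)$, the inequality $\rho^*\le\gamma$ is equivalent to $\sum_j(1-\gamma\sigma_j^{-2})_+\le\bar k$. Since $0\le(1-\gamma a)_+-(1-a)_+\le1-\gamma$ for $a\ge0$, the claim follows from Theorem \ref{T:main}.
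\end{proof}

\subsection{The case of independent losses}
Let $N=1$ and $0<b_j^2<2$, and consider
\[
x(t+1)=\diag(b_j)u_1(t)+u_2(t),\qquad q=|x|^2+|u_2|^2-|u_1|^2 .
\]
Then H1)--H4) hold with $X_s=I$ and $F=0$. The squared singular values of $G$ are $b_j^2/(2-b_j^2)$, so all positive values occur. We put $\zeta=G\xi$, that is, $\zeta_j=b_ju_{1j}/\sqrt2$.

\begin{ex}
Let $(\sigma_1^2,\sigma_2^2)=(3,7/5)$, and let each of two sensors fail with probability $1/2$. Reading $\zeta_1$ and $\zeta_2$ separately leaves a relative error of at least $3/2$. Reading $\zeta_1$ twice leaves at least $7/5$. However,
\[
\rho=\max\{3/4,\ 7/10,\ 21/22\}<1 .
\]
For the readings $\sqrt{19}\,\zeta_1\pm\sqrt3\,\zeta_2$, the mean projection onto the unread directions is $\diag(7/22,15/22)=\frac{21}{22}\Lambda^{-2}$. These sensors are therefore optimal, and they secure the full information value.
\end{ex}

\begin{ex}
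Let $m_1=k=3$, with loss probabilities $\beta_1\le\beta_2\le\beta_3$, and put $a_j=\sigma_j^{-2}$. A safe strategy with public sensors exists if and only if
\begin{gather*}
a_1>\beta_1\beta_2\beta_3,\quad a_1+a_2>\beta_1\beta_2+\beta_1\beta_3+\beta_2\beta_3-\beta_1\beta_2\beta_3,\quad a_1+a_2+a_3>\beta_1+\beta_2+\beta_3,\\
a_2>\beta_2\beta_3,\qquad a_3>\beta_3,\qquad a_2+a_3>\beta_2+\beta_3,\qquad a_1+a_3>\beta_1\beta_2+\beta_3 .
\end{gather*}
Secret sensors need only the first line. For $\beta=(0.2,0.2,0.8)$ and $a=(0.035,0.5,0.802)$, all these inequalities hold except the last, which fails strictly. The upper value is then infinite with public sensors, while the value is $|x_0|^2$ with secret ones. In particular, the maximum defining $\rho$ cannot be restricted to intervals $J$.
\end{ex}

\section*{Appendix A.}
\textbf{Lemma A.1.} \emph{Let $\mu$ be ordered. For almost every $H\in\R^{k\times d}$, all subspaces $U\subset\R^d$ satisfy}
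\[
\E\dim H_SU\ge\E\,\nu(S,J(U)).
\]

\begin{proof}
We work over $\C$. For a nonempty $J\subset[d]$ and a function $\phi:2^{[k]}\to\{0,\dots,d\}$, let
\[
Z_J(\phi)=\{H\in\C^{k\times d}:\ \text{some }U\in\Omega_J\text{ satisfies }\dim H_SU\le\phi(S)\text{ for all }S\}.
\]
The rank conditions define a Zariski closed subset of $\C^{k\times d}\times\Omega_J$, and $\Omega_J$ is projective. Hence its projection $Z_J(\phi)$ is Zariski closed. Call $\phi$ \emph{universal} for $J$ if $Z_J(\phi)=\C^{k\times d}$.

There are finitely many pairs $(J,\phi)$, so almost every real $H$ lies in none of the proper sets $Z_J(\phi)$. For such an $H$ and any real $U\neq0$, the function $S\mapsto\dim H_SU$ is universal for $J(U)$. It therefore suffices to fix $J$ and to prove that $\E\,\phi(S)\ge\E\,\nu(S,J)$ for every universal $\phi$.

Among the universal functions that minimize $\E\,\phi(S)$, choose one that minimizes
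\[
\Psi(\phi)=\sum_S\phi(S)\,2^{-\sum_{s\in S}s}.
\]
We show in three steps that this $\phi$ satisfies $\phi(S)\ge\nu(S,J)$ for every $S$.

\emph{Step 1: $\phi$ is the rank function of a family of vectors.} The set $Z_J(\phi)$ is the finite union of the sets $Z_J(\phi')$, where $\phi'\le\phi$ has the form $S\mapsto\dim H_SU$. Since $\C^{k\times d}$ is irreducible, one such $\phi'$ is universal. Minimality forces $\phi'=\phi$. In particular $\phi$ is monotone, and
\begin{equation}\label{matroid}
\phi(T+s)=\phi(T+s')=\phi(T)\quad\Longrightarrow\quad\phi(T+s+s')=\phi(T).
\end{equation}

\emph{Step 2: $\phi(T+s)\le\phi(T+s')$ whenever $s<s'$ and $s,s'\notin T$.} Fix $s<s'$. For the sets $T$ that avoid $s$ and $s'$, put
\[
\phi^*(T+s)=\min\{\phi(T+s),\phi(T+s')\},\qquad \phi^*(T+s')=\max\{\phi(T+s),\phi(T+s')\},
\]
and let $\phi^*=\phi$ on all other sets. We claim that $\phi^*$ is universal.

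Let $H$ be any matrix, with rows $h_1,\dots,h_k$. For $\epsilon\ne0$, form $H^\epsilon$ by replacing the row $h_{s'}$ with $h_s+\epsilon h_{s'}$. Choose $U_\epsilon\in\Omega_J$ with $\dim H^\epsilon_SU_\epsilon\le\phi(S)$ for all $S$. Let $U\in\Omega_J$ be a limit point of $U_\epsilon$ as $\epsilon\to0$. We check that $\dim H_SU\le\phi^*(S)$ for all $S$.
\begin{itemize}
\item If $S$ is $T$, $T+s$ or $T+s+s'$, then $H_S^\epsilon$ and $H_S$ have the same row space. By semicontinuity, $\dim H_SU\le\phi(S)$.
\item The rows of $H^\epsilon_{T+s'}$ tend to those of $H_{T+s}$. Hence we also have $\dim H_{T+s}U\le\phi(T+s')$.
\item If $\phi^*(T+s')>\phi(T)$, then $\dim H_{T+s'}U\le\dim H_TU+1\le\phi^*(T+s')$. Otherwise \eqref{matroid} applies, and $\dim H_{T+s'}U\le\dim H_{T+s+s'}U\le\phi(T)=\phi^*(T+s')$.
\end{itemize}
This proves the claim. Since $\mu(T+s)\ge\mu(T+s')$, we have $\E\,\phi^*(S)\le\E\,\phi(S)$. Moreover $\Psi(\phi^*)<\Psi(\phi)$ unless $\phi^*=\phi$. By minimality $\phi^*=\phi$, as required.

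\emph{Step 3: conclusion.} Apply universality to the matrix $H$ whose diagonal entries are $1$ and whose other entries are $0$. We obtain $U\in\Omega_J$ with $\dim H_TU\le\phi(T)$ for all $T$. The coordinates indexed by $J(U)$ are linearly independent on $U$. Hence $\phi(T)\ge|T|$ for every $T\subset J(U)\cap[k]$.

Now let $p=\nu(S,J)$. For each $a$, the $a$-th element of $J(U)$ is at most the $a$-th element of $J$. So there are $j_1<\dots<j_p$ in $J(U)$ and $s_1<\dots<s_p$ in $S$ with $j_a\le s_a$. Replace $j_a$ by $s_a$ in the order $a=p,p-1,\dots,1$. By Step 2, none of these replacements decreases $\phi$. Therefore
\[
\phi(S)\ge\phi(\{s_1,\dots,s_p\})\ge\phi(\{j_1,\dots,j_p\})\ge p .\qedhere
\]
\end{proof}

\section*{Appendix B.}
The next lemma is a strict form of the finiteness criterion for Brascamp--Lieb inequalities. The determinant estimate in its proof is the one used in \cite{BCCT}.

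\medskip
\noindent\textbf{Lemma B.1.} \emph{Let $L_\alpha$ be finitely many real matrices with $d$ columns, and let $c_\alpha\ge0$. Assume that $\sum_\alpha c_\alpha\dim L_\alpha U>\dim U$ for every nonzero subspace $U\subset\R^d$. Then there is an invertible upper triangular matrix $g$ with $\sum_\alpha c_\alpha\mathsf P(L_\alpha g)>I$.}

\begin{proof}
Only the row spaces matter. We may thus discard zero matrices and assume that each $L_\alpha$ has full row rank. For $Y>0$ put
\[
\Phi(Y)=\sum_\alpha c_\alpha\log\det(L_\alpha YL_\alpha^T)-\log\det Y+\operatorname{Tr}Y^{-1}.
\]
We show that $\Phi$ attains its infimum. Take a minimizing sequence, and denote the eigenvalues of its terms by $e^{y_1}\ge\dots\ge e^{y_d}$. After passing to a subsequence, the corresponding orthonormal eigenbases converge to a basis $v_1,\dots,v_d$. Let $U_j$ be the span of $v_1,\dots,v_j$, and put
\[
J_\alpha=\{j:\ L_\alpha U_j\ne L_\alpha U_{j-1}\},\qquad \kappa_j=\sum_\alpha c_\alpha\dim L_\alpha U_j-j>0 .
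\]
The vectors $L_\alpha v_j$, $j\in J_\alpha$, form a basis of the range of $L_\alpha$. By the Cauchy--Binet formula, $\log\det(L_\alpha YL_\alpha^T)\ge\sum_{j\in J_\alpha}y_j-c$ far enough along the sequence. Since $|J_\alpha\cap[j]|=\dim L_\alpha U_j$, summation by parts gives
\[
\Phi(Y)\ge\sum_{j<d}\kappa_j(y_j-y_{j+1})+\kappa_dy_d+e^{-y_d}-c .
\]
As $\Phi$ is bounded above along the sequence, all the $y_j$ stay bounded. Hence a minimizer $Y>0$ exists. It satisfies
\[
\sum_\alpha c_\alpha L_\alpha^T(L_\alpha YL_\alpha^T)^{-1}L_\alpha=Y^{-1}+Y^{-2}.
\]
Write $Y=gg^T$ with $g$ upper triangular, and multiply by $g^T$ on the left and by $g$ on the right. This gives $\sum_\alpha c_\alpha\mathsf P(L_\alpha g)=I+g^TY^{-2}g>I$.
\end{proof}

\end{document}
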